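\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ball}{\overline{\mathbb{B}}}
\newcommand{\partialc}{\partial^c}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of gradient convergence for entropic smoothing in Wasserstein distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic smoothing turns the dual objective of Wasserstein distributionally robust optimization into a differentiable function. Le proved that, as the regularization vanishes, the smoothed gradients and critical points approach the Clarke subgradients and critical points of the original objective, even when the sample space is unbounded. We give an elementary proof under the same assumptions. If a smoothed gradient stays away from the subdifferential, one application of Jensen's inequality selects a point that is almost a maximizer and whose gradient also stays away from the subdifferential. Compactness rules this out. The proof needs no weak convergence of measures, uniform integrability, envelope theorem or sum rule. It also covers the sampled objective, with a sample size that does not depend on the regularization level.
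\end{abstract}

\section{Introduction}

Let $\xi_1,\ldots,\xi_n$ be data in a space $\Z$, and let $\ell(\theta,z)$ be the loss of a model $\theta\in\Theta$ at $z\in\Z$. Wasserstein distributionally robust optimization (WDRO) minimizes the largest expected loss among the distributions that can be reached from the empirical one with a transport budget $\rho>0$, for a ground cost $c$. By duality \cite{blanchet,gao}, this leads to minimizing over $w=(\theta,\lambda)$ the function
\begin{equation}
\label{eq:F}
F(w):=\frac1n\sum_{i=1}^n\sup_{z\in\Z}h_i(w,z),
\qquad
h_i(w,z):=\ell(\theta,z)+\lambda\bigl(\rho-c(\xi_i,z)\bigr).
\end{equation}
The suprema are nonsmooth in $w$ and hard to evaluate. Given $\beta>0$ and a probability measure $\nu$ on $\Z$, entropic smoothing \cite{azizian,wang} uses instead
\begin{equation}
\label{eq:Fbeta}
F^\beta_\nu(w):=\frac1n\sum_{i=1}^n\beta\log\int_\Z e^{h_i(w,z)/\beta}\di\nu(z).
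\end{equation}
We write $F^\beta$ when $\nu$ is a fixed reference distribution $\pi_0$. We write $F^{\beta,m}$ when $\nu$ is the empirical measure $\pi_m:=\frac1m\sum_{j=1}^m\delta_{z_j}$ of an i.i.d.\ sequence $z_1,z_2,\ldots$ with law $\pi_0$. The main theorem of Le \cite[Theorem 2.1]{le} justifies this substitution for first-order methods: for small $\beta$, the graph of $\nabla F^\beta$ lies near that of the Clarke subdifferential $\partialc F$, and the critical points of $F^\beta$ lie near those of $F$.

\paragraph{Contributions.}
We give a short proof of this theorem. A smoothed gradient is an average of gradients against a Gibbs density. Rather than study the limit of the Gibbs measures, we extract one point from each of them. If the average is at distance more than $2\varepsilon$ from a convex set, then there is a point where the gradient is at distance more than $\varepsilon$ from the set and, at the same time, the density exceeds a constant independent of $\beta$. The second property forces the point to be almost a maximizer. This is the whole of Proposition~\ref{prop:key}, and it is the same for bounded and unbounded sample spaces.

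The reference measure may vary along the argument at no cost. We thus also obtain the sampled version \cite[Theorem 2.2]{le} from the scalar law of large numbers, and in a stronger form: one sample-size threshold serves all small $\beta$.

\subsection{Connections with related literature}

\paragraph{The original proof.}
To our knowledge, \cite{le} contains the only earlier proof at this level of generality. It first bounds the Gibbs mass of near-maximizers uniformly in $w$. It then obtains uniform integrability and relative compactness from the theorems of de la Vall\'ee Poussin and Prokhorov, locates the weak limits by the portmanteau theorem, and passes to the limit in the gradients by truncation. Clarke's envelope formula, the sum rule for regular functions and a stability lemma for critical sets complete the argument. We use none of these steps. The later stability theorem \cite[Theorem 1]{le2026} generalizes the passage to the limit, but it takes weak convergence and uniform integrability as hypotheses.

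\paragraph{Gradient consistency.}
Proposition~\ref{prop:key} is a statement of gradient consistency in the sense of smoothing methods \cite{chen}. For the entropic smoothing of a smooth function over a compact Euclidean set, this property is due to Lin, Xu and Ye \cite{lin}. Alcantara and Takeda \cite{alcantara}, relying on Danskin-type theorems, extend it to nonsmooth integrands and, through growing compact sets, to unbounded domains. Liu, Khan, Mancino-Ball and Xu \cite{liu} study WDRO on compact sample spaces. Our argument does not reduce to the compact case. Even in that case it does without Danskin's theorem, continuity of the value function, and an estimate of the Gibbs mass away from the maximizers.

\paragraph{Borrowed ingredients.}
Bounding a partition function from below on a small open set is the easy half of Laplace's method; see \cite{hwang} for that method applied to Gibbs measures. Writing a sum of maxima as a single maximum over a product space is standard, and appears in \cite[Section 1]{liu}. The passage from gradient consistency to stationarity of limit points is also standard \cite{chen,lin}, as is the use of a countable base to handle empirical measures (see the proof of \cite[Corollary 1]{le2026}). What we add is the first-moment selection \eqref{eq:selection}, which replaces the analysis of the Gibbs measures.

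\subsection{Organization of the paper}
Section~\ref{sec:main} states the two theorems. Section~\ref{sec:general} proves the key proposition for a general maximum function, and Section~\ref{sec:wdro} applies it to WDRO. The rates in \cite{le}, which are separate results under stronger hypotheses, are not treated here.

\paragraph{Notations and essential definitions.}
The closed Euclidean unit ball is $\ball$. The space $\Z$ is Polish, and measures and integrable functions are Borel. A continuous function on $\Z$ is \emph{coercive} if its sublevel sets are compact.

Let $\Phi$ be Lipschitz near $w\in\R^q$. Its \emph{Clarke subdifferential} $\partialc\Phi(w)$ is the convex hull of the limits of $\nabla\Phi(u)$ as $u\to w$ through points of differentiability. We need only its equivalent definition \cite[Proposition 2.1.2 and Theorem 2.5.1]{clarke}: it is the nonempty compact convex set
\begin{equation}
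\label{eq:clarke}
\partialc\Phi(w)=\Bigl\{v\in\R^q:\ \langle v,d\rangle\le\limsup_{u\to w,\ s\downarrow0}\frac{\Phi(u+sd)-\Phi(u)}{s}\ \text{ for all }d\in\R^q\Bigr\}.
\end{equation}
For a set $A$, $\partialc\Phi(A)$ is the union of the sets $\partialc\Phi(u)$, $u\in A$. For $K$ compact and convex with normal cone $N_K$, the \emph{critical set} $\crit_K\Phi$ consists of the $w\in K$ with $0\in\partialc\Phi(w)+N_K(w)$. This means that some $v\in\partialc\Phi(w)$ satisfies $\langle v,u-w\rangle\ge0$ for all $u\in K$. If $\Phi$ is $C^1$, then $v=\nabla\Phi(w)$.

\section{Main results}
\label{sec:main}

Let $K:=\Theta\times[\lambda_{\min},\lambda_{\max}]$, where $\Theta\subset\R^p$ is compact and convex and $0<\lambda_{\min}<\lambda_{\max}<\infty$. The hypotheses are those of \cite[Assumption 1]{le}.

\begin{assumption}
\label{ass:main}
\leavevmode
\begin{enumerate}
\item The measure $\pi_0$ has full support in $\Z$.
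\item The functions $\ell$ and $c$ are continuous, $\ell$ is differentiable in $\theta$, and $\nabla_\theta\ell$ is continuous on $\Theta\times\Z$.
\item Each $c(\xi,\cdot)$ is nonnegative, coercive and $\pi_0$-integrable. For some $L\ge0$, some $\bar\lambda\in[0,\lambda_{\min})$ and some $\pi_0$-integrable $\varphi:\Z\to[0,\infty)$,
\[
|\ell(\theta,z)|\le L+\bar\lambda\,c(\xi_i,z),
\qquad
\|\nabla_\theta\ell(\theta,z)\|\le\varphi(z)
\qquad(\theta\in\Theta,\ z\in\Z,\ 1\le i\le n).
\]
\end{enumerate}
\end{assumption}

As in \cite[Section 5.1]{le}, the conditions in $\theta$ are understood to hold on a neighborhood of $\Theta$. This serves only to define $\nabla F^\beta$ and $\partialc F$ on the boundary of $K$; see Remark~\ref{rem:boundary}.

\begin{theorem}[{Uniform gradient convergence \cite[Theorem 2.1]{le}}]
\label{th:main}
Suppose that Assumption~\ref{ass:main} holds. For every $\varepsilon>0$ there is $\bar\beta>0$ such that, whenever $0<\beta\le\bar\beta$, the function $\Phi=F^\beta$ satisfies
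\begin{gather}
\nabla\Phi(w)\in\partialc F(w+\varepsilon\ball)+\varepsilon\ball\quad\text{for all }w\in K,\label{eq:grad}\\
\crit_K\Phi\subset\crit_KF+\varepsilon\ball.\label{eq:crit}
\end{gather}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proofs}.
\end{proof}

\paragraph{On sampling.}
In \cite[Theorem 2.2]{le}, the sample size is chosen after $\beta$. The next statement contains that result and removes the dependence.

\begin{theorem}[Sampling, uniformly in the regularization]
\label{th:sampling}
Suppose that Assumption~\ref{ass:main} holds. For every $\varepsilon>0$ there is a deterministic $\bar\beta>0$ and, almost surely, an integer $\bar m$ such that $\Phi=F^{\beta,m}$ satisfies \eqref{eq:grad} and \eqref{eq:crit} for all $\beta\in(0,\bar\beta]$ and all $m\ge\bar m$.
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proofs}.
\end{proof}

\section{Entropic smoothing for a maximum function}
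\label{sec:general}

In this section $K\subset\R^q$ is any compact set, $\X$ is a metric space, and $(\mu_k)$ is a sequence of probability measures on $\X$. A constant sequence is enough for Theorem~\ref{th:main}.

\begin{assumption}
\label{ass:general}
The maps $f:K\times\X\to\R$ and $g:K\times\X\to\R^q$ are continuous, and:
\begin{enumerate}
\item the set $\{f\ge a\}\subset K\times\X$ is compact for every $a\in\R$;
\item $\|g(w,x)\|\le G(x)$ on $K\times\X$, where $\sup_k\int G\di\mu_k<\infty$;
\item $\liminf_k\mu_k(V)>0$ for every nonempty open $V\subset\X$.
\end{enumerate}
\end{assumption}

By item 1, $f$ is bounded above, so all the integrals below are finite.

\begin{proposition}[Gibbs averages]
\label{prop:key}
Under Assumption~\ref{ass:general}, let $w_k\to w$ in $K$ and $t_k\to0^+$, and set
\[
\gamma_k(x):=\frac{e^{f(w_k,x)/t_k}}{\int e^{f(w_k,\cdot)/t_k}\di\mu_k},
\qquad
v_k:=\int g(w_k,\cdot)\,\gamma_k\di\mu_k.
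\]
Let $C$ be a nonempty convex set that contains $g(w,x)$ for every maximizer $x$ of $f(w,\cdot)$. Then $\dist(v_k,C)\to0$.
\end{proposition}

\begin{proof}
Suppose that $\dist(v_k,C)>2\varepsilon>0$ along a subsequence, to which we restrict. Put $D_k(x):=\dist(g(w_k,x),C)$. Since $D_k\le G+\dist(0,C)$, there is $\eta>0$ with $\eta\int D_k\di\mu_k\le\varepsilon$ for all $k$. Jensen's inequality for the convex function $\dist(\cdot,C)$ gives
\begin{equation}
\label{eq:selection}
\int D_k\gamma_k\di\mu_k\ \ge\ \dist(v_k,C)\ >\ 2\varepsilon\ \ge\ \int(\varepsilon\gamma_k+\eta D_k)\di\mu_k.
\end{equation}
Hence $D_k\gamma_k>\varepsilon\gamma_k+\eta D_k$ at some point $x_k$. As $D_k$ and $\gamma_k$ are nonnegative, this forces
\[
D_k(x_k)>\varepsilon\qquad\text{and}\qquad\gamma_k(x_k)>\eta.
\]

Take any $a<\sup f(w,\cdot)$. By continuity, there is a nonempty open set $V$ on which $f(w_k,\cdot)\ge a$ for all large $k$. The denominator of $\gamma_k$ is then at least $\mu_k(V)e^{a/t_k}$, so $\gamma_k(x_k)>\eta$ yields
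\[
f(w_k,x_k)\ \ge\ a+t_k\log\bigl(\eta\,\mu_k(V)\bigr)\ \longrightarrow\ a.
\]
Thus $\liminf_kf(w_k,x_k)\ge\sup f(w,\cdot)$. In particular, $(w_k,x_k)$ remains in a compact superlevel set of $f$. It has a cluster point $(w,x)$, and $x$ maximizes $f(w,\cdot)$. So $g(w,x)\in C$, whereas $D_k(x_k)>\varepsilon$ gives $\dist(g(w,x),C)\ge\varepsilon$, a contradiction.
\end{proof}

\section{Application to WDRO}
\label{sec:wdro}

We return to the setting of Section~\ref{sec:main}, with Assumption~\ref{ass:main} in force.

\subsection{Reduction to a single maximum}

For $x=(x^1,\ldots,x^n)\in\X:=\Z^n$, let $f(w,x):=\frac1n\sum_ih_i(w,x^i)$ and $g:=\nabla_wf$. The variables $x^i$ separate, so
\begin{equation}
\label{eq:product}
F(w)=\sup_{x\in\X}f(w,x),
\qquad
F^\beta_\nu(w)=t\log\int_\X e^{f(w,\cdot)/t}\di\nu^{\otimes n}
\quad\text{with }t:=\beta/n.
\end{equation}
Choose $r>0$ so small that $\kappa:=\lambda_{\min}-r-\bar\lambda>0$ and Assumption~\ref{ass:main} holds on $\Theta+r\ball$. Let $K':=K+r\ball$, and let $\psi:=\varphi+\rho+\max_ic(\xi_i,\cdot)$, which is $\pi_0$-integrable. On $K'\times\X$, the maps $f$ and $g$ are continuous and satisfy
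\begin{equation}
\label{eq:bounds}
f(w,x)\le L+(\lambda_{\max}+r)\rho-\frac\kappa n\sum_{i=1}^nc(\xi_i,x^i),
\qquad
\|g(w,x)\|\le G(x):=\frac1n\sum_{i=1}^n\psi(x^i).
\end{equation}

\begin{lemma}
\label{lem:setup}
\leavevmode
\begin{enumerate}
\item The superlevel sets of $f$ in $K'\times\X$ are compact, and $F$ is Lipschitz on $K'$.
\item If $\int\psi\di\nu<\infty$, then $F^\beta_\nu$ is $C^1$ near $K$, and
\begin{equation}
\label{eq:gibbs}
\nabla F^\beta_\nu(w)=\frac{\int g(w,\cdot)\,e^{f(w,\cdot)/t}\di\nu^{\otimes n}}{\int e^{f(w,\cdot)/t}\di\nu^{\otimes n}}.
\end{equation}
\item If $w\in K$ and $x$ maximizes $f(w,\cdot)$, then $g(w,x)\in\partialc F(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A superlevel set is closed, and each $c(\xi_i,x^i)$ is bounded on it by \eqref{eq:bounds}. Coercivity makes it compact. Now fix $x_0\in\X$ and let $a:=\min_{K'}f(\cdot,x_0)$. For $w\in K'$, the supremum in \eqref{eq:product} may be restricted to the compact projection $Y$ of $\{f\ge a\}$ on $\X$. Hence $F$ is Lipschitz on the convex set $K'$, with constant $\max_{K'\times Y}\|g\|$.

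2. By \eqref{eq:bounds}, $e^{f/t}$ is bounded and $\|\nabla_we^{f/t}\|$ is at most a constant multiple of $G$. Since $\int G\di\nu^{\otimes n}=\int\psi\di\nu$, dominated convergence allows differentiation under the integral in \eqref{eq:product} and shows that the gradient is continuous.

3. We have $f(\cdot,x)\le F$ with equality at $w$. So $\langle g(w,x),d\rangle\le\limsup_{s\downarrow0}(F(w+sd)-F(w))/s$ for every $d$, and \eqref{eq:clarke} applies.
\end{proof}

\subsection{Convergence of gradients and critical sets}
\label{subsec:proofs}

Both theorems follow from one sequential statement.

\begin{proposition}
\label{prop:seq}
Let $\varepsilon>0$ and $\beta_k\to0^+$. Let $\nu_k$ be probability measures on $\Z$ such that
\begin{equation}
\label{eq:admissible}
\sup_k\int\psi\di\nu_k<\infty
\quad\text{and}\quad
\liminf_k\nu_k(U)>0\ \text{ for every nonempty open }U\subset\Z.
\end{equation}
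Then $\Phi_k:=F^{\beta_k}_{\nu_k}$ satisfies \eqref{eq:grad} and \eqref{eq:crit} for all large $k$.
\end{proposition}

\begin{proof}
Otherwise, along a subsequence, the same one of the two inclusions fails for every $\Phi_k$, at a point $w_k\in K$, and $w_k\to w\in K$. Put $v_k:=\nabla\Phi_k(w_k)$. Every nonempty open subset of $\Z^n$ contains a product of nonempty open sets. So by \eqref{eq:bounds}, \eqref{eq:admissible} and Lemma~\ref{lem:setup}, Proposition~\ref{prop:key} applies with $\mu_k=\nu_k^{\otimes n}$, $t_k=\beta_k/n$ and $C=\partialc F(w)$. It gives
\[
\dist\bigl(v_k,\partialc F(w)\bigr)\to0.
\]
As $w_k\to w$, the inclusion \eqref{eq:grad} holds at $w_k$ for large $k$.

It is therefore \eqref{eq:crit} that fails: $w_k\in\crit_K\Phi_k$ and $w_k\notin\crit_KF+\varepsilon\ball$. Since $\partialc F(w)$ is compact, a subsequence of $(v_k)$ converges to some $v\in\partialc F(w)$. For $u\in K$, the inequalities $\langle v_k,u-w_k\rangle\ge0$ give $\langle v,u-w\rangle\ge0$ in the limit. Thus $w\in\crit_KF$, and $w_k\in\crit_KF+\varepsilon\ball$ for large $k$, a contradiction.
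\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If no $\bar\beta$ worked, the conclusion would fail along some sequence $\beta_k\to0^+$. This contradicts Proposition~\ref{prop:seq} with $\nu_k=\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sampling}]
Let $(U_j)_{j\ge1}$ be a base of nonempty open sets for $\Z$. Each has $\pi_0(U_j)>0$. Let $\mathcal N_k$ be the set of probability measures $\nu$ on $\Z$ with
\[
\int\psi\di\nu\le1+\int\psi\di\pi_0
\qquad\text{and}\qquad
\nu(U_j)\ge\tfrac12\pi_0(U_j)\quad\text{for }j=1,\ldots,k.
\]
There is a $k$ such that $F^\beta_\nu$ satisfies \eqref{eq:grad} and \eqref{eq:crit} for all $\beta\in(0,1/k]$ and all $\nu\in\mathcal N_k$. Indeed, a counterexample $(\beta_k,\nu_k)$ for each $k$ would give a sequence that satisfies \eqref{eq:admissible} and contradicts Proposition~\ref{prop:seq}. Fix such a $k$, which does not depend on the sample, and put $\bar\beta:=1/k$. By the strong law of large numbers for $\psi,\mathbf 1_{U_1},\ldots,\mathbf 1_{U_k}$, almost surely $\pi_m\in\mathcal N_k$ for all large $m$.
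\end{proof}

\begin{remark}[Conditions on $\Theta$ alone]
\label{rem:boundary}
Suppose that Assumption~\ref{ass:main} is imposed on $\Theta$ only, and take $r=0$. Then \eqref{eq:gibbs} still gives a gradient of $F^\beta_\nu$ relative to $K$. For this gradient, the proofs of Section~\ref{subsec:proofs} hold word for word with $\partialc F(w)$ replaced by the nonempty compact convex set
\[
\conv\{g(w,x):\ x\text{ maximizes }f(w,\cdot)\}.
\]
By the proof of item 3 of Lemma~\ref{lem:setup}, this set lies in $\partialc F(w)$ whenever $F$ is Lipschitz near $w$. So \eqref{eq:grad} and \eqref{eq:crit} remain valid as soon as $\partialc F$ is defined on $K$.
\end{remark}

\section{Conclusion}
Le's convergence theorem follows from Jensen's inequality and the compactness of superlevel sets, once the Gibbs average is replaced by one well-chosen point. The reference measure enters only through the integral of a gradient envelope and the masses of open sets. This is why the exact and sampled objectives have a common proof, and why the limits $\beta\to0$ and $m\to\infty$ may be taken at any relative speed. Like the original argument, ours gives no explicit value for $\bar\beta$ or $\bar m$.

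\end{document}
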